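\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\Lap}{\mathcal{L}}
\newcommand{\bH}{\boldsymbol{H}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\beps}{\boldsymbol{\epsilon}}

\title{Model Identifiability for Bivariate Failure Time Data with Competing Risks: Non-parametric Cause-specific Hazards and Non-parametric Light-tailed Frailty}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\bf Abstract.} Bivariate frailty models without covariates are regarded as non-identifiable when neither the baseline hazards nor the joint frailty distribution is specified. We show that the obstruction lies in the upper tail of the frailty. If the two frailties are bounded and have mean one, their joint distribution and all the baseline cause-specific hazards are identified from any period of follow-up, unless the joint survival function is a finite sum of products. Uniqueness holds among all frailties with tails lighter than Poisson, and it always fails once Poisson tails are admitted. We also treat unbounded frailties, cause-specific frailties and, under a condition on the hazards, arbitrary dependence between causes. Finally, on a non-parametric class of bounded frailties, we prove that the minimax rate for the frailty variances, the frailty correlation and the cumulative baseline hazards is $\log\log n/\log n$.

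\section{Introduction}

A frailty model separates the way in which individual risk changes with age from the unobserved differences between individuals. In studies of twins or of paired organs, it also provides a correlation between the two unobserved risks (Yashin et al., 1995). These quantities can be interpreted only if the data determine them.

One failure time without covariates does not determine them; see Liu (2026) for a recent account. Covariates together with a tail condition do (Elbers and Ridder, 1982; Heckman and Singer, 1984). Covariates are not needed when two failure times have exactly the same frailty (Oakes, 1989; Honor\'e, 1993), and Abbring and van den Berg (2003) extend this approach to competing risks. For unequal frailties, see Parner (1998) on the correlated Gamma model, Iachine (2004), and Begun and Yashin (2019) on frailties given by L\'evy processes. All the positive results without covariates that we know of either take the frailty to be shared, or prescribe the form of its joint distribution or of the hazards.

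Our starting point is Ghosh et al.\ (2024), who consider pairs subject to competing risks. They observe that the fully non-parametric model is not identifiable, and therefore turn to four Gamma models: shared, correlated, shared cause-specific and correlated cause-specific. They ask what happens for other frailty distributions. Their non-parametric counterexample is a change of scale, which disappears when the frailties are required to have mean one. This leaves the main question open. Is a parametric or structural assumption on the frailty needed at all?

We show that a tail condition can replace such assumptions. The results are as follows.
\begin{enumerate}
\item Let the hazards be arbitrary and let the two frailties have an arbitrary bounded joint distribution. If the joint survival function is not a finite sum of products, then no other model with tails lighter than Poisson gives the same data. The condition on the survival function concerns only observable quantities. Unbounded frailties are covered too, with a necessary and sufficient condition in the complete case (Theorem \ref{corr}).
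\item The Poisson threshold is sharp at every bounded model (Theorem \ref{poisson}).
\item The identifiability result holds cause by cause for cause-specific frailties (Theorem \ref{cause}), so that all four structures above are covered. Under a condition on the hazards, it holds with arbitrary dependence between causes (Theorem \ref{general}).
\item The optimal rate of estimation is $\log\log n/\log n$ on a class of bounded, sufficiently dependent frailties (Theorem \ref{rate}).
\end{enumerate}
The identifiability proofs use the factorization of entire functions under composition, following P\'olya (1926) and Eremenko and Rubel (1996). The upper bound on the rate has a separate proof, based on the triangular factorization of the matrix of frailty moments.

Section 2 describes the model, and Section 3 gives two non-identifiable models. Section 4 proves a uniqueness theorem for Laplace transforms. Sections 5, 6 and 7 apply it to the correlated, the correlated cause-specific and the general frailty model, respectively. Section 8 obtains the optimal rate, and Section 9 concludes.

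\section{Modeling}

For $k=1,2$, individual $k$ of a pair fails at time $T_k$ from a cause $J_k\in\{1,\dots,L_k\}$. Follow-up ends at a fixed time $\tau\in(0,\infty)$, at which survivors are censored. Given non-negative frailty vectors $\beps^{(1)},\beps^{(2)}$, the two individuals are independent, with cause-specific hazards
\begin{equation}\label{model}
\lambda^{(k)}_j(t\mid\beps^{(k)})=h^{(k)}_j(t)\,\epsilon^{(k)}_j,\qquad j=1,\dots,L_k .
\end{equation}
Put $H^{(k)}_j(t)=\int_0^th^{(k)}_j$, $\bH^{(k)}=(H^{(k)}_1,\dots,H^{(k)}_{L_k})$ and $H^{(k)}=\sum_jH^{(k)}_j$. Throughout, we assume
$$h^{(k)}_j\ge0,\qquad 0<H^{(k)}_j(\tau)<\infty,\qquad \E\,\epsilon^{(k)}_j=1 .$$
Let $G$ be the joint distribution of the frailties and $\Lap(u,v)$ its Laplace transform. The joint survival function is $S(s,t)=\Lap(\bH^{(1)}(s),\bH^{(2)}(t))$. For almost every $s$,
\begin{equation}\label{sub}
\frac{\partial}{\partial s}P[T_1\le s,\,J_1=j,\,T_2>t]=-h^{(1)}_j(s)\,\frac{\partial\Lap}{\partial u_j}\big(\bH^{(1)}(s),\bH^{(2)}(t)\big),
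\end{equation}
and similarly for the second individual. We write $F^{(k)}_j(t)=P[T_k\le t,J_k=j]$.

In the \emph{correlated frailty model}, $\epsilon^{(1)}_j=X$ and $\epsilon^{(2)}_j=Y$ for all $j$. In that case $G$ and $\Lap$ refer to the pair $(X,Y)$, so that $S(s,t)=\Lap(H^{(1)}(s),H^{(2)}(t))$. The shared frailty model is the special case $X=Y$.

\begin{definition}
Two models are equivalent if they give the same distribution to the data observed up to time $\tau$. A model is identifiable within a class if every equivalent model in the class has the same $G$ and the same functions $H^{(k)}_j$ on $[0,\tau]$.
\end{definition}

\begin{definition}
A non-negative random variable $X$ is sub-Poisson if
$$\lim_{x\to\infty}\frac{\log P[X>x]}{x\log x}=-\infty .$$
A random vector or a model is sub-Poisson if all its components or frailties are.
\end{definition}

Bounded variables are sub-Poisson, and so are variables with tails $O(\exp(-x^{1+\delta}))$ for some $\delta>0$. A sub-Poisson vector has an entire Laplace transform. Moreover,
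\begin{equation}\label{growth}
\log\log\E e^{rX}=o(r)\qquad(r\to\infty).
\end{equation}
Indeed, for each $c>0$ we have $P[X>x]\le C_ce^{-cx\log x}$. The maximum over $x$ of $(r+1)x-cx\log x$ is $ce^{(r+1)/c-1}$. Hence the formula $\E e^{rX}=1+r\int_0^\infty e^{rx}P[X>x]dx$ gives $\log\log\E e^{rX}\le r/c+O(1)$.

Let $\HH=\{u\in\CC:\operatorname{Re}u>0\}$.

\begin{definition}\label{compound}
Let $X$ be a component of a sub-Poisson vector and let $Y$ be the vector of the other components. For a multi-index $\alpha$, put $f_\alpha(u)=\E[Y^\alpha e^{-uX}]$. We call $X$ compound if there are entire functions $p$ and $F_\alpha$, with $p$ bounded on $\HH$, such that $f_\alpha=F_\alpha\circ p$ for every $\alpha$.
\end{definition}

The name comes from random sums
\begin{equation}\label{rsum}
X=\xi_1+\dots+\xi_N ,
\end{equation}
where $(N,Y)$ is sub-Poisson and the $\xi_i$ are bounded, non-negative, i.i.d.\ and independent of $(N,Y)$. Here $p(u)=\E e^{-u\xi_1}$ and $F_\alpha(z)=\E[Y^\alpha z^N]$. A component independent of the others is also compound. Lemma \ref{criteria} gives two simple ways of ruling out compound frailties.

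\section{Two non-identifiable models}

Both examples concern the correlated frailty model and rest on one observation. Let $\phi$ be a smooth map of an interval $[0,z_0]$ onto $[0,H^{(1)}(\tau)]$ with $\phi'>0$. Suppose that a second frailty distribution satisfies
\begin{equation}\label{change}
\tilde\Lap(z,w)=\Lap(\phi(z),w),\qquad 0\le z\le z_0,\ w\ge0 .
\end{equation}
Give it the hazards $\tilde h^{(1)}_j=h^{(1)}_j/\phi'(\phi^{-1}(H^{(1)}))$ and $\tilde h^{(2)}_j=h^{(2)}_j$. Then $\tilde H^{(1)}=\phi^{-1}(H^{(1)})$. By the chain rule, the survival function and all the sub-densities are unchanged, so the two models are equivalent.

The first example uses the classical device of subordination (Bochner, 1955).

\begin{theorem}\label{poisson}
Consider a correlated frailty model with finite variances, and let $\eta>0$. There is an equivalent model with frailties $(\tilde X,Y)$ such that
$$\operatorname{Var}\tilde X=\operatorname{Var}X+\eta/2,\qquad \operatorname{Cov}(\tilde X,Y)=\operatorname{Cov}(X,Y).$$
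If $X$ is bounded, then $\limsup_{x\to\infty}\log P[\tilde X>x]/(x\log x)\le-1/\eta$.
\end{theorem}
\begin{proof}
Given $(X,Y)$, let $N$ be Poisson with mean $X/(2\eta)$, and put $\tilde X=X/2+\eta N$. Then (\ref{change}) holds with $\phi(z)=z/2+(1-e^{-\eta z})/(2\eta)$. The conditional mean and variance of $\tilde X$ are $X$ and $\eta X/2$, which gives the moments. If $X\le B$, then $N$ is stochastically smaller than a Poisson variable with mean $B/(2\eta)$, which gives the tail bound.
\end{proof}

Thus, if $-\infty$ in the definition of sub-Poisson is relaxed to any finite upper bound, no bounded model is identifiable. With no tail restriction, the frailty correlation can be brought arbitrarily close to zero without changing the data.

\begin{theorem}\label{sums}
A correlated frailty model in which $X$ is a random sum (\ref{rsum}) is not identifiable within the sub-Poisson correlated frailty models.
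\end{theorem}
\begin{proof}
Replace the $\xi_i$ by bounded, strictly positive variables $\tilde\xi_i$ with the same mean and a different variance. The new sum is sub-Poisson, has mean one and has a different variance. The function $\tilde p(z)=\E e^{-z\tilde\xi_1}$ maps $[0,\infty)$ onto $(0,1]$, and (\ref{change}) holds with $\phi=p^{-1}\circ\tilde p$.
\end{proof}

The same change of hazards shows that the marginal functions $F^{(k)}_j$ of this model can be reproduced with any positive frailty distribution. So the joint distribution has to be used. In particular, we cannot follow the proofs in Ghosh et al.\ (2024), which seek to recover the Gamma variances from the margins alone.

\section{A uniqueness theorem for Laplace transforms}

For an entire function $f$, let $M(r,f)=\max_{|z|=r}|f(z)|$. We use three classical facts.
\begin{itemize}
\item[(F1)] There is an absolute constant $c_0>0$ such that $M(r,F\circ p)\ge M(c_0M(r/2,p),F)$ whenever $F$ and $p$ are entire and $p(0)=0$ (P\'olya, 1926).
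\item[(F2)] If $F$ is entire and non-constant and $\min_{|z|=r}|F(z)|$ is bounded in $r$, then $\liminf_{r\to\infty}r^{-1/2}\log M(r,F)>0$ (Heins, 1948).
\item[(F3)] If $p$ is entire, $\log M(r,p)=o(r)$, and $p(u)=O(1+|u|^d)$ on some line, then $p$ is a polynomial of degree at most $d$ (Boas, 1954, Chapter 6).
\end{itemize}

The first lemma is a variant of the construction of greatest common right factors in Eremenko and Rubel (1996). We give a direct proof.

\begin{lemma}\label{factor}
Let $f=(f_\alpha)_{\alpha\in A}$ and $g=(g_\alpha)_{\alpha\in A}$ be families of entire functions, with one member $f_0$ non-constant. Suppose that $g=f\circ\phi$ near $0$, where $\phi$ is holomorphic near $0$, $\phi(0)=0$ and $\phi'(0)=1$. Then there are entire functions $p,q,F_\alpha$ such that $f_\alpha=F_\alpha\circ p$ for all $\alpha$, and $q=p\circ\phi$ near $0$.
\end{lemma}
\begin{proof}
Consider injective maps $\Psi=(\Psi_\alpha)$ from a disc about $0$ into $\CC^A$, with all coordinates holomorphic and $\Psi_0$ non-constant. A \emph{branch} $[\Psi]$ is the germ of such a map at $0$, up to a biholomorphic change of parameter fixing $0$. On the set $\mathcal R$ of branches, take as charts the maps $\xi\mapsto[\Psi(\xi+\cdot)]$. They are injective, and their transition maps are holomorphic by the definition of a branch. The functions $F_\alpha([\Psi])=\Psi_\alpha(0)$ are holomorphic on $\mathcal R$.

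We check that $\mathcal R$ is Hausdorff. Suppose that $[\Psi]$ and $[\Psi^*]$ have no disjoint neighbourhoods. Then $\Psi(0)=\Psi^*(0)$, and we may choose the parameters so that $\Psi_0=w+\xi^m$ and $\Psi^*_0=w+\xi^l$. There are $\xi_n,\xi_n^*\to0$ with $[\Psi(\xi_n+\cdot)]=[\Psi^*(\xi_n^*+\cdot)]$, and so $\xi_n^m=(\xi_n^*)^l$. If some $\xi_n$ is zero, the two branches are equal. Otherwise write $\xi_n=t_n^l$. Along a subsequence, $\xi^*_n=\omega t_n^m$ for a fixed root of unity $\omega$. The identity theorem gives $\Psi(t^l)=\Psi^*(\omega t^m)$ for small $t$. On a small punctured disc, the left side is $l$-to-one and the right side is $m$-to-one. Hence $l=m$, and again $[\Psi]=[\Psi^*]$.

Fix $u\in\CC$, and choose a local coordinate $\zeta$ at $u$ in which $f_0=f_0(u)+\zeta^m$. The $m$th roots of unity $\omega$ for which $f$ is invariant under $\zeta\mapsto\omega\zeta$ form a group, of order $d$ say. Thus $f=\Psi(\zeta^d)$, with $\Psi_0=f_0(u)+\xi^{m/d}$. If $\Psi(\xi)=\Psi(\xi')$, then $\xi'=\omega\xi$ with $\omega^{m/d}=1$. For each such $\omega\ne1$, some coordinate of $\Psi(\omega\xi)-\Psi(\xi)$ is not identically zero, by the definition of $d$. Therefore $\Psi$ is injective on a smaller disc. Put $p(u)=[\Psi]$.

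At points $u'$ where $f_0'(u')\neq0$, this gives $p(u')=[f(u'+\cdot)]$. So $p:\CC\to\mathcal R$ is locally $\zeta\mapsto\zeta^d$ in the chart of $\Psi$. It is holomorphic and non-constant, and $f_\alpha=F_\alpha\circ p$. Define $q$ from $g$ in the same way. Since $g=f\circ\phi$, we have $q=p\circ\phi$ near $0$.

The open connected set $p(\CC)\cup q(\CC)$ is a Riemann surface. Its universal cover is not the sphere, because $F_0$ is non-constant. It is not the disc, by Liouville's theorem applied to a lift of $p$. By the uniformization theorem, it is $\CC$. Lift $p$ and $q$ so that they agree at $0$, and pull back the $F_\alpha$.
\end{proof}

The next lemma is where positivity and the tail condition enter.

\begin{lemma}\label{dichotomy}
Let $f(u)=\E e^{-uX}$, where $X$ is sub-Poisson with mean one. If $f=F\circ p$ with $F$ and $p$ entire, then $p$ is affine or bounded on $\HH$.
\end{lemma}
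\begin{proof}
We may assume $p(0)=0$. Note that $|f|<1$ on $\HH$, while $M(r,f)=f(-r)\ge e^r$ for $r\ge0$ by Jensen's inequality.

Suppose that $p$ is unbounded on $\HH$. The connected set $p(\HH)$ meets every large circle about $0$, and $|F|<1$ on it. By (F2) and (F1),
$$\log\log M(r,f)\ge\tfrac12\log M(r/2,p)-O(1).$$
Hence $\log M(r,p)=o(r)$, by (\ref{growth}).

The curve $\Gamma=\{p(-r):r\ge0\}$ tends to infinity, because $F(p(-r))\to\infty$. It is disjoint from $p(\HH)$, because $|F|\ge1$ on $\Gamma$. As $\Gamma\cup\{\infty\}$ is compact and connected in the sphere, the component $D$ of $\CC\setminus\Gamma$ containing $p(\HH)$ is simply connected. Let $\kappa$ map the unit disc conformally onto $D$, with $\kappa(0)=p(1)$. Schwarz's lemma gives $|\kappa^{-1}(p(u))|\le|u-1|/|u+1|$ on $\HH$. Koebe's growth theorem gives $|\kappa(\zeta)|\le C(1-|\zeta|)^{-2}$. Therefore
$$|p(u)|\le C\,\frac{|u+1|^4}{(\operatorname{Re}u)^2},\qquad u\in\HH .$$
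By (F3) on the line $\operatorname{Re}u=1$, $p$ is a polynomial. The same bound on the positive axis shows that its degree is at most two. If the degree were two, we would have $f(-r)=f(a+r)$ for some $a\in\CC$ and all $r$. This is impossible, since the left side tends to infinity with $r$ and the right side stays bounded.
\end{proof}

\begin{theorem}\label{unique}
Let $Z$ and $\tilde Z$ be sub-Poisson vectors of dimension $d$, with unit means and Laplace transforms $\Lap$ and $\tilde\Lap$. Suppose that, near the origin,
$$\tilde\Lap(z_1,\dots,z_d)=\Lap(\phi_1(z_1),\dots,\phi_d(z_d)),$$
where the $\phi_i$ are holomorphic near $0$ and $\phi_i(0)=0$. If $Z_i$ is not compound, then $\phi_i(z)=z$.
\end{theorem}
\begin{proof}
Take $i=1$. The unit means give $\phi_l'(0)=1$ for all $l$, so that
$$\Lap(\phi_1(z),v_2,\dots,v_d)=\tilde\Lap(z,\phi_2^{-1}(v_2),\dots,\phi_d^{-1}(v_d)).$$
Differentiate in $v$ at $v=0$. In the notation of Definition \ref{compound}, each $f_\alpha\circ\phi_1$ is a finite linear combination of the $\tilde f_\beta$, and so extends to an entire function. Let $p$ and $q$ be given by Lemma \ref{factor}. Since $Z_1$ is not compound, $p$ is unbounded on $\HH$. By Lemma \ref{dichotomy}, it is affine. Hence $\phi_1=p^{-1}\circ q$ is entire, and $\tilde f_0=f_0\circ\phi_1$ on $\CC$.

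Now (F1) and $M(r,f_0)\ge e^r$ give $\log M(r,\tilde f_0)\ge c_0M(r/2,\phi_1)$. By (\ref{growth}) for $\tilde Z_1$, we get $\log M(r,\phi_1)=o(r)$. As $\phi_1$ is non-constant, (F3) shows that it is unbounded on $\HH$. Lemma \ref{dichotomy}, applied to $\tilde f_0$, shows that $\phi_1$ is affine. Therefore $\phi_1(z)=z$.
\end{proof}

We call $X$ \emph{lattice} if it takes its values in $\{0,\delta,2\delta,\dots\}$ for some $\delta>0$. We call $X$ \emph{complete for $Y$} if $\E|g(X)|^2<\infty$ and $\E[g(X)\mid Y]=0$ imply $g(X)=0$ almost surely.

\begin{lemma}\label{criteria}
In the notation of Definition \ref{compound}, let $X$ be compound.
\begin{itemize}
\item[(a)] If $X$ is bounded, the $F_\alpha$ are polynomials of bounded degree. In particular, the $f_\alpha$ span a finite-dimensional space.
\item[(b)] If $X$ is complete for $Y$, then $X$ is lattice.
\end{itemize}
\end{lemma}
\begin{proof}
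We may assume $p(0)=0$. Since $p$ is non-constant and bounded on $\HH$, (F3) gives $\beta=\limsup_{r\to\infty} r^{-1}\log M(r,p)>0$.

(a) Let $X\le B$, and suppose that the $d$th Taylor coefficient $a_d$ of $F_\alpha$ is non-zero, with $d\ge1$. By (F1) and Cauchy's inequality,
$$\E[Y^\alpha]\,e^{Br}\ge M(r,f_\alpha)\ge|a_d|\,\big(c_0M(r/2,p)\big)^d .$$
Hence $d\le2B/\beta$, and this bound does not depend on $\alpha$.

(b) The entire function $p$ is not affine, so $p(u)=p(u')$ for some $u\ne u'$. Put $g(x)=e^{-ux}-e^{-u'x}$. Then $\E[Y^\alpha g(X)]=0$ for all $\alpha$, so the entire function $v\mapsto\E[e^{-\langle v,Y\rangle}g(X)]$ vanishes. Thus $\E[g(X)\mid Y]=0$. Completeness gives $e^{(u-u')X}=1$ almost surely, and so $X$ is lattice.
\end{proof}

\section{Correlated frailty model}

Here the joint distribution of $(X,Y)$ is unspecified, and the two individuals may face different sets of risks.

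\begin{definition}
The function $S$ has finite rank if $S(s,t)=\sum_{i=1}^ra_i(s)b_i(t)$ on $[0,\tau]^2$ for some finite $r$ and some functions $a_i,b_i$. Otherwise it has infinite rank.
\end{definition}

\begin{theorem}\label{corr}
A sub-Poisson correlated frailty model in which neither $X$ nor $Y$ is compound is identifiable within the class of all sub-Poisson correlated frailty models. In particular, the following hold within this class, whatever the baseline cause-specific hazards.
\begin{itemize}
\item[(a)] If $X$ and $Y$ are bounded and $S$ has infinite rank, the model is identifiable.
\item[(b)] If each of $X$ and $Y$ is complete for the other, the model is identifiable if and only if neither is lattice.
\end{itemize}
\end{theorem}
\begin{proof}
Take an equivalent model in the class, marked by tildes. Let $\ell(u)=\Lap(u,0)$. Since $\ell'(0)=-1$, the function $\phi=\ell^{-1}\circ\tilde\ell$ is holomorphic near $0$. Equality of the marginal survival functions gives $H^{(1)}(s)=\phi(\tilde H^{(1)}(s))$ whenever $\tilde H^{(1)}(s)$ is small. Define $\psi$ in the same way for the second individual.

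The range of each $\tilde H^{(k)}$ contains an interval $[0,\delta]$. Equality of the joint survival functions therefore gives $\tilde\Lap(z,w)=\Lap(\phi(z),\psi(w))$ for small $z,w\ge0$, and hence near the origin of $\CC^2$. By Theorem \ref{unique}, $\phi$ and $\psi$ are the identity. So $\tilde\Lap=\Lap$ and $\tilde G=G$.

As $\ell$ is strictly decreasing, $\tilde H^{(1)}=H^{(1)}$ on $[0,\tau]$. The marginal sub-density $-h^{(1)}_j\ell'(H^{(1)})$ then determines $h^{(1)}_j$ almost everywhere. The same holds for the second individual.

For (a), suppose that $X$ is compound. By Lemma \ref{criteria}(a), the functions $\Lap(\cdot,v)=\sum_nf_n(\cdot)(-v)^n/n!$ all lie in one finite-dimensional space. Then $S$ has finite rank, a contradiction. The same applies to $Y$.

In (b), sufficiency follows from Lemma \ref{criteria}(b). Necessity follows from Theorem \ref{sums}, since a lattice variable is a random sum with constant terms.
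\end{proof}

The competing model in this proof is only assumed to be sub-Poisson. It need not be bounded or complete.

For examples, let $W,U,V$ be independent, bounded and non-negative, with $W$ of infinite support, so that its Hankel moment matrices are positive definite. Then (a) applies to the additive model $X=aW+U$, $Y=bW+V$ with $a,b>0$. Here $\Lap(u,v)$ is $\E e^{-(au+bv)W}$ times a positive function of $u$ and a positive function of $v$. It also applies to the nested model $X=WU$, $Y=WV$, where $\E X^iY^j=\E W^{i+j}\,\E U^i\,\E V^j$. The analyst need not know which construction, if either, produced the data.

Part (b) applies to every sub-Poisson shared frailty. Unless that frailty is lattice, the equality $X=Y$ can itself be deduced from the data.

\section{Correlated cause-specific frailty model}

Now let $L_1=L_2=L$, and let the pairs $(\epsilon^{(1)}_j,\epsilon^{(2)}_j)$, $j=1,\dots,L$, be independent. Their distributions $G_j$, with Laplace transforms $\Lap_j$, are unspecified. The shared cause-specific model is the case $\epsilon^{(1)}_j=\epsilon^{(2)}_j$. We have
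$$S=\prod_{j=1}^LS_j,\qquad S_j(s,t)=\Lap_j\big(H^{(1)}_j(s),H^{(2)}_j(t)\big).$$

\begin{theorem}\label{cause}
In the correlated cause-specific frailty model, the data determine every $S_j$. Within the sub-Poisson models of this type, they determine $G_j$, $H^{(1)}_j$ and $H^{(2)}_j$ for each cause $j$ such that neither component of the pair $(\epsilon^{(1)}_j,\epsilon^{(2)}_j)$ is compound. In particular, the model is identifiable within this class if the frailties are bounded and every $S_j$ has infinite rank.
\end{theorem}
\begin{proof}
By (\ref{sub}) and independence between causes,
$$\frac{1}{S(s,t)}\,\frac{\partial}{\partial s}P[T_1\le s,\,J_1=j,\,T_2>t]=-\frac{\partial}{\partial s}\log S_j(s,t).$$
Integration in $s$ determines $S_j(s,t)/S_j(0,t)$. The corresponding formula for the second individual, taken at $s=0$, determines $S_j(0,t)$. Now $S_j$ is the joint survival function of a correlated frailty model with one risk per individual, and Theorem \ref{corr} applies to it.
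\end{proof}

\section{General frailty model}

We return to model (\ref{model}), with arbitrary dependence among all $L_1+L_2$ frailties. The data now involve $\Lap$ and its derivatives only along the curves $\bH^{(1)}$ and $\bH^{(2)}$, so some condition on these curves is needed.

To see this, suppose that $g(\bH^{(1)}(s))\equiv0$ for a non-zero real polynomial $g$, and that $G$ has a density bounded below on a ball. Let $\chi\not\equiv0$ be a smooth function supported in that ball, and let $x$ denote the first frailty vector. Add a small multiple of $g(\partial_x)^2\partial_{x_1}^2\chi$ to the density. The change in $\Lap$ is divisible by $g(u)^2u_1^2$, so the total mass, the means and the distribution of the data are unchanged. The Dirichlet example of Ghosh et al.\ (2024), in which all causes have the same baseline hazard, is also a case of a polynomial relation.

\begin{definition}
The curve $\bH^{(k)}$ is free if the only function $g$ holomorphic near $0\in\CC^{L_k}$ with $g(\bH^{(k)}(t))=0$ for all small $t>0$ is $g\equiv0$.
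\end{definition}

For example, Weibull cumulative hazards $c_jt^{a_j}$ give a free curve when the shapes $a_j$ are linearly independent over the rationals, which holds for almost all shapes. Indeed, different monomials of $g$ then give different powers of $t$, and the lowest power cannot cancel.

\begin{theorem}\label{general}
Suppose that a sub-Poisson model (\ref{model}) satisfies the following conditions, the last two for $k=1,2$.
\begin{itemize}
\item[(i)] No component of $(\beps^{(1)},\beps^{(2)})$ is compound.
\item[(ii)] The variables $\E[\epsilon^{(k)}_j\mid\beps^{(3-k)}]$, $j=1,\dots,L_k$, are linearly independent.
\item[(iii)] The curve $\bH^{(k)}$ is free, and the $h^{(k)}_j$ are positive almost everywhere.
\end{itemize}
Then it is identifiable within the class of all sub-Poisson models (\ref{model}).
\end{theorem}

For bounded frailties, (i) holds if the functions $f_\alpha$ of each component span an infinite-dimensional space, by Lemma \ref{criteria}(a). Condition (ii) holds if $L_1=L_2$ and the matrix $(\E\,\epsilon^{(1)}_i\epsilon^{(2)}_j)$ is non-singular.

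\begin{proof}
The vectors $\E[\beps^{(1)}\exp(-\langle\beps^{(2)},\bH^{(2)}(t)\rangle)]$, $0<t\le\tau$, span $\mathbb R^{L_1}$. Otherwise, for some $c\ne0$, the entire function $v\mapsto\E[\langle c,\beps^{(1)}\rangle\exp(-\langle\beps^{(2)},v\rangle)]$ would vanish on a free curve. It would then vanish identically, contrary to (ii). Choose $t_1,\dots,t_{L_1}$ giving a basis, and put
$$A(u)=\big(\Lap(u,\bH^{(2)}(t_l))\big)_{l=1}^{L_1}.$$
The Jacobian matrix $DA(0)$ is invertible. For an equivalent sub-Poisson model, define $\tilde A$ with the same times. Dropping the superscript $(1)$, we obtain from $S=\tilde S$ and (\ref{sub}) that
\begin{equation}\label{jets}
A(\bH(s))=\tilde A(\tilde\bH(s)),\qquad h_j(s)\,\partial_jA(\bH(s))=\tilde h_j(s)\,\partial_j\tilde A(\tilde\bH(s)),
\end{equation}
the second for almost every $s$. By (\ref{sub}) with $t=0$, the ratio $\tilde h_j/h_j$ equals almost everywhere the continuous function
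$$r_j(s)=\partial_j\Lap(\bH(s),0)\big/\partial_j\tilde\Lap(\tilde\bH(s),0),$$
and $r_j(0)=1$. Letting $s\to0$ in (\ref{jets}) gives $D\tilde A(0)=DA(0)$.

So $\Phi=\tilde A^{-1}\circ A$ is holomorphic near $0$, with $\Phi(0)=0$ and $D\Phi(0)=I$. For small $s$, (\ref{jets}) says that
$$\tilde\bH(s)=\Phi(\bH(s)),\qquad D\Phi(\bH(s))=\operatorname{diag}(r_1(s),\dots,r_{L_1}(s)).$$
By (iii), the off-diagonal entries of $D\Phi$ vanish identically. Hence $\Phi_j$ depends only on $u_j$. The same argument gives a coordinatewise map $\Psi$ for the second individual.

The function $\Lap(u,v)-\tilde\Lap(\Phi(u),\Psi(v))$ vanishes at $(\bH^{(1)}(s),\bH^{(2)}(t))$ for all small $s,t$. Using (iii) first in $u$ and then in $v$, we see that it vanishes near the origin. Theorem \ref{unique}, applied to the inverses of the coordinates of $\Phi$ and $\Psi$, shows that both maps are the identity. Thus $\tilde G=G$.

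Finally, both $\bH$ and $\tilde\bH$ solve the system
$$H_j(s)=\int_0^s\frac{dF^{(1)}_j(x)}{-\partial_j\Lap(\bH(x),0)},\qquad j=1,\dots,L_1 .$$
The denominators are positive smooth functions of $\bH$. Gronwall's inequality gives $\tilde\bH=\bH$ on $[0,\tau]$. The second individual is treated in the same way.
\end{proof}

\section{Optimal rate of estimation}

We now ask how accurately the correlated frailty model can be estimated from $n$ independent pairs. Let $\sigma_1^2$ and $\sigma_2^2$ be the variances of $X$ and $Y$, and let $\rho$ be their correlation. Put $\bM_m=(\E X^iY^j)_{0\le i,j\le m}$. For matrices, $\|\cdot\|$ denotes the operator norm.

\begin{definition}
For $K\ge2$, the class $\Theta_K$ consists of the correlated frailty models such that
$$X,Y\le K,\qquad K^{-1}\le H^{(k)}(\tau)\le K\quad(k=1,2),\qquad\|\bM_m^{-1}\|\le K^m\quad(m\ge1).$$
\end{definition}

The last condition is a quantitative form of infinite rank. We shall use the following standard fact, which follows from expansion in Legendre polynomials.
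\begin{itemize}
\item[(F4)] On polynomials of degree at most $m$, where $m\ge1$, the Euclidean norm of the coefficients, the $L^2$ norm on a fixed interval, and the supremum norm on a fixed interval or disc are equivalent up to factors $C^m$.
\end{itemize}
By (F4), a bounded shared frailty $W$ whose density is bounded below on some interval satisfies the last condition for large $K$. So does the nested model $X=WU$, $Y=WV$, for arbitrary independent bounded factors $U,V$ of mean one. These factors multiply the rows and columns of $\bM_m$ by the numbers $\E U^i\ge1$ and $\E V^j\ge1$.

\begin{theorem}\label{rate}
There is an absolute constant $K_0$ such that the following holds for $K\ge K_0$. Let $\vartheta$ be any one of $\sigma_k^2$, $\rho$ and $H^{(k)}_j$, where in the last case $|\cdot|$ denotes the supremum norm on $[0,\tau]$. Then, for all large $n$,
$$c\,\frac{\log\log n}{\log n}\le\inf_{\hat\vartheta}\sup_{\Theta_K}\E|\hat\vartheta-\vartheta|\le C\,\frac{\log\log n}{\log n}.$$
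The infimum is over all estimators, and $c,C>0$ depend only on $K,L_1,L_2$.
\end{theorem}

The upper bound comes from a stability estimate. Define the distance $d$ between two models as the largest of the supremum distances between their functions $S$ on $[0,\tau]^2$ and between their functions $F^{(k)}_j$ on $[0,\tau]$.

\begin{lemma}\label{stable}
There are $\varepsilon_0,C>0$, depending only on $K$, such that two models in $\Theta_K$ at distance at most $\varepsilon\le\varepsilon_0$ satisfy
$$|\vartheta-\tilde\vartheta|\le C\,\frac{\log\log(1/\varepsilon)}{\log(1/\varepsilon)}$$
for each $\vartheta$ in Theorem \ref{rate}.
\end{lemma}
\begin{proof}
Constants depend only on $K$ and may change from line to line.

\emph{Step 1: Taylor coefficients.} Let $\ell$, $\phi=\ell^{-1}\circ\tilde\ell$ and $\psi$ be as in the proof of Theorem \ref{corr}. We have $\ell'(0)=-1$ and $|\ell''|\le K^2e^K$ on the unit disc, and likewise for the other marginal transforms. So there is $r=r(K)\in(0,1/(2K)]$ such that $\phi$ and $\psi$ are holomorphic and bounded by one on $|z|\le2r$. Hence
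$$\Delta(z,w)=\Lap(\phi(z),\psi(w))-\tilde\Lap(z,w)$$
is bounded by $C$ for $|z|,|w|\le2r$.

For $z,w\in[0,2r]$, choose $s,t\le\tau$ with $\tilde H^{(1)}(s)=z$ and $\tilde H^{(2)}(t)=w$. Then $|\ell(\phi(z))-\ell(H^{(1)}(s))|\le\varepsilon$. Also, $|\Lap(u,v)-\Lap(u',v)|\le|\ell(u)-\ell(u')|$ for $u,u',v\ge0$. The same holds in the second variable, so $|\Delta|\le3\varepsilon$ on $[0,2r]^2$.

Apply the two-constants theorem in the disc of radius $2r$ slit along $[0,2r)$, in each variable in turn. This gives $|\Delta|\le C\varepsilon^\gamma$ for $|z|,|w|\le r$, with an absolute constant $\gamma>0$. Let $N=2m$ be the largest even integer not exceeding $(\gamma/3)\log(1/\varepsilon)/\log\log(1/\varepsilon)$. It suffices to prove $|\vartheta-\tilde\vartheta|\le C/N$.

Define $P=(P_{ik})_{0\le i,k\le N}$ by
$$\frac{(-\phi(z))^i}{i!}=\sum_{k\ge i}P_{ik}\frac{(-z)^k}{k!},$$
and define $Q$ from $\psi$ in the same way. Both are upper triangular with unit diagonal. The coefficients of $(-z)^k(-w)^l/(k!\,l!)$ in $\Lap(\phi(z),\psi(w))$, for $k,l\le N$, form the matrix $\bM'=P^{\top}\bM_NQ$. For small $\varepsilon$, Cauchy's inequality gives
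\begin{equation}\label{close}
\|\bM'-\tilde\bM_N\|\le C^N(N!)^2\varepsilon^\gamma\le\tfrac12K^{-N}.
\end{equation}
Consequently $\|\bM'\|\le C^N$, and every leading principal block of $\bM'$ has an inverse of norm at most $2K^N$. The matrix $\bM_N$ has the same two properties.

\emph{Step 2: triangular factorization.} A matrix $B$ with these two properties has a unique factorization $B=\Lambda U$, with $\Lambda$ lower triangular with unit diagonal and $U$ upper triangular. We claim that $\|\Lambda\|,\|\Lambda^{-1}\|\le C^N$.

Let $B_j$ be the leading block with indices $0,\dots,j$. Column $j$ of $U^{-1}$ is the last column of $B_j^{-1}$, followed by zeros. This bounds $\Lambda=BU^{-1}$. Since $\Lambda^{-1}B$ is upper triangular, the part of row $j$ of $\Lambda^{-1}$ to the left of the diagonal is $-(B_{j0},\dots,B_{j,j-1})B_{j-1}^{-1}$. This bounds $\Lambda^{-1}$.

If $\bM_N=\Lambda U$, then $\bM'=(P^\top\Lambda)(UQ)$ is the factorization of $\bM'$. So $P^\top=(P^\top\Lambda)\Lambda^{-1}$ has norm at most $C^N$. Writing $[z^k]$ for the coefficient of $z^k$, we conclude that
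\begin{equation}\label{powers}
\big|[z^k]\,\phi(z)^i\big|\le C^N\,i!/k!,\qquad 0\le i\le k\le N .
\end{equation}

\emph{Step 3: $\phi$ is nearly the identity.} For $1\le i\le m$, let $V_i(\zeta)$ be the Taylor polynomial of degree $m$ of $(\phi(N\zeta)/(N\zeta))^i$. By (\ref{powers}), its $l$th coefficient has modulus at most $C^NN^l/l!$. So the moduli of its coefficients have sum at most $A^m$, for some $A=A(K)\ge2$.

For $i<m$, the polynomial $V_1V_i-V_{i+1}$ consists of the terms of $V_1V_i$ of degree greater than $m$. Hence
$$|V_1V_i-V_{i+1}|\le A^{2m}A^{-2(m+1)}\le1\qquad\text{on }|\zeta|\le A^{-2}.$$
At a point of this disc where $|V_1|\ge2$, induction gives $|V_i|\ge(|V_1|-1)^i$. Since $|V_m|\le A^m$, it follows that $|V_1|\le A+1$ on the whole disc.

Now $V_1(0)=1$, and $\phi^*(z)=zV_1(z/N)$ is the Taylor polynomial of $\phi$ of degree $m+1$. Schwarz's lemma gives
\begin{equation}\label{near}
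|\phi^*(z)-z|\le C|z|^2/N\qquad\text{for }|z|\le N/A^2 .
\end{equation}

\emph{Step 4: the parameters.} For small $\varepsilon$, we have $N/A^2\ge4K$. The entire function $\ell\circ\phi^*-\tilde\ell$ is then bounded by $C$ on $|z|\le4K$, and it has a zero of order greater than $m$ at $0$. So its modulus is at most $C2^{-m}$ on $|z|\le2K$. Together with (\ref{near}), this gives $|\ell-\tilde\ell|\le C/N$ on $|z|\le2K$. By Cauchy's inequality, $|\sigma_1^2-\tilde\sigma_1^2|\le C/N$, and $|\ell'-\tilde\ell'|\le C/N$ on $[0,K]$.

We have $-\ell'\ge e^{-K^2}$ on $[0,K]$ and $|\ell(H^{(1)})-\tilde\ell(\tilde H^{(1)})|\le\varepsilon$. Hence $|H^{(1)}-\tilde H^{(1)}|\le C/N$. The function $b=-1/\ell'(H^{(1)})$ is continuous and non-decreasing, with values in $[1,e^{K^2}]$, and $|b-\tilde b|\le C/N$. Moreover,
$$H^{(1)}_j(t)-\tilde H^{(1)}_j(t)=\int_0^tb\,d\big(F^{(1)}_j-\tilde F^{(1)}_j\big)+\int_0^t(b-\tilde b)\,d\tilde F^{(1)}_j .$$
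Integration by parts bounds the first term by $C\varepsilon$, and the second is bounded by $C/N$. The same estimates hold for the second individual.

Finally, $\bM'_{11}=\E XY$, so by (\ref{close}) the two covariances differ by at most $K^{-N}$. Also $\sigma_1\sigma_2\ge|\det\bM_1|\ge K^{-2}$ and $\sigma_k\le K$, so the variances are bounded away from zero on $\Theta_K$. Therefore $|\rho-\tilde\rho|\le C/N$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{rate}]
\emph{Upper bound.} The empirical versions of $S$ and the $F^{(k)}_j$ are at expected distance at most $Cn^{-1/2}$ from the true functions, uniformly over all models. This is the standard maximal inequality for Vapnik--Chervonenkis classes (van der Vaart and Wellner, 1996, Section 2.14).

The class $\Theta_K$ is separable for $d$, since the functions involved are continuous. From a fixed dense sequence, select the first model whose distance to the empirical functions is within $n^{-1/2}$ of the infimum. Its distance to the true model exceeds $n^{-1/4}$ with probability at most $Cn^{-1/4}$. The losses are bounded, so Lemma \ref{stable} gives the upper bound.

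\emph{Lower bound.} We compare a shared model with a correlated one. Moments are matched by Gauss quadrature, a familiar device for mixtures (see Wu and Yang, 2020).

Let $N=\lceil\log n/\log\log n\rceil$, let $\lambda$ be the uniform distribution on $I=[1/2,3/2]$, and let $W\sim\lambda$. The first model has
$$X=Y=W,\qquad H^{(k)}_j(t)=L_k^{-1}N\log\big(1+t/(N\tau)\big).$$
By (F4), it lies in $\Theta_{K_0}$ for a large absolute $K_0$. Let $\gamma_w$ be the Gamma distribution with shape $Nw$ and rate $N$, whose Laplace transform is $\exp(-wN\log(1+z/N))$. The first model is then equivalent to an auxiliary model with $\tilde H^{(k)}_j(t)=t/(L_k\tau)$, whose two frailties are independent draws from $\gamma_W$ given $W$. We modify these frailties to obtain a member of $\Theta_{K_0}$.

Since $\Gamma(x)\le x^x$ for $x\ge1$, the density of $\gamma_w$ at $y$ is at least $(y/w)^{Nw}y^{-1}e^{-Ny}$. So there is an absolute $c_1\in(0,1)$ such that $\gamma_w\ge2a\lambda$ for all $w\in I$, where $a=c_1^N$. Let $\nu_w$ be the $N$-point Gauss quadrature of $\mu_w=\gamma_w-a\lambda$. It is a positive measure on $(0,\infty)$, depends continuously on $w$, and has the same moments as $\mu_w$ up to order $2N-1$ (Szeg\H{o}, 1975, Chapter III).

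The largest node of $\nu_w$ is the maximum of $\int yq^2d\mu_w/\int q^2d\mu_w$ over non-zero real polynomials $q$ of degree less than $N$. As $\gamma_w/2\le\mu_w\le\gamma_w$, it is at most twice the corresponding maximum for $\gamma_w$. That maximum is the largest eigenvalue of the tridiagonal Laguerre recurrence matrix, with diagonal entries $w+2i/N$ and off-diagonal entries $\sqrt{i(i+Nw-1)}/N$, where $i<N$. The row sums are less than $7$. So $\nu_w$ is supported in $[0,14]$.

Let $R(x,y)$ be the kernel of the orthogonal projection in $L^2(\lambda)$ onto polynomials of degree less than $2N$. The Legendre expansion gives $|R|\le\sum_{i<2N}(2i+1)=4N^2$ on $I^2$. Put $b=a/(4N^2)$ and, for $w,x\in I$,
$$\kappa_{w,x}(dy)=\nu_w(dy)+a\lambda(dy)+b\big[\delta_x(dy)-R(x,y)\lambda(dy)\big].$$
This is a probability measure on $[0,14]$ with the same moments as $\gamma_w$ up to order $2N-1$. The second model has the cumulative hazards $\tilde H^{(k)}_j$. Its frailties $\tilde X,\tilde Y$ are conditionally independent draws from $\kappa_{W,W'}$, where $W'$ is an independent copy of $W$. They have mean one.

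We verify the condition on $\tilde\bM_m$, with absolute constants. Let $q$ be a real polynomial of degree at most $m$. Write $q=q_1+q_2$, where $q_1$ is the projection just described, and put $Tq(w)=\int q\,d(\nu_w+a\lambda)$. Then $\int q\,d\kappa_{w,x}=Tq(w)+bq_2(x)$ and $\int q_2\,d\lambda=0$. With norms taken in $L^2(\lambda)$, it follows that
$$\mathcal E^2:=\E[q(\tilde X)q(\tilde Y)]=\|Tq\|^2+b^2\|q_2\|^2 .$$
If $m<2N$, then $q_2=0$. If $m\ge2N$, then $1/b\le C^m$. In both cases $\|q_2\|\le C^m\mathcal E$. By (F4), $\|Tq_2\|\le\sup_{[0,14]}|q_2|\le C^m\mathcal E$, and so $\|Tq_1\|\le C^m\mathcal E$.

For $i<2N$, the operator $T$ maps $y^i$ to $\prod_{0\le l<i}(w+l/N)$. By Newton's interpolation formula, the $i$th coefficient of $q_1$ is the divided difference of the polynomial $Tq_1$ at $0,-1/N,\dots,-i/N$. Its modulus is at most $\sup_{[-2,0]}|(Tq_1)^{(i)}|/i!$, which is at most $C^m\|Tq_1\|$ by Cauchy's inequality and (F4). Thus the coefficient vector of $q$ has norm at most $C^m\mathcal E$. Since $\mathcal E^2$ is the quadratic form of the symmetric matrix $\tilde\bM_m$, the second model lies in $\Theta_{K_0}$ for a large absolute $K_0$.

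Next we compare the second model with the auxiliary one, conditionally on $(W,W')$. For an individual with frailty distribution $\kappa$, the rescaled time $z=t/\tau$ has density $\int ye^{-zy}\kappa(dy)$ on $[0,1]$, and the cause is uniform and independent of the time. For $y\ge0$, the function $ye^{-zy}$ differs from its Taylor polynomial of degree $2N-1$ in $y$ by at most $y^{2N}/(2N-1)!$. The $2N$th moments of $\gamma_w$ and $\kappa_{w,x}$ are at most $14^{2N}$. So the two densities differ by at most $2\cdot14^{2N}/(2N-1)!$. The total variation distance between the samples of $n$ pairs is therefore at most
$$\frac{4n\cdot14^{2N}}{(2N-1)!}=n^{-1+o(1)}\longrightarrow0 .$$
The same bound holds between the first and second models, because the first is equivalent to the auxiliary one.

The first model has $\sigma_k^2=1/12$ and $\rho=1$. The second has $\sigma_k^2=1/12+1/N$ and $\rho=N/(N+12)$. Their values of $H^{(k)}_j(\tau)$ differ by $(1+o(1))/(2NL_k)$. Le Cam's two-point inequality now gives a risk of at least $c/N$ for each parameter.
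\end{proof}

\section{Concluding remarks}

Paired failure times can separate ageing from heterogeneity without covariates, without a parametric family and without a shared frailty. It is enough to have a tail lighter than Poisson and a sufficiently rich dependence between the two frailties. The Gamma, inverse Gaussian and log-normal distributions lie on the other side of the tail threshold. Theorem \ref{poisson} shows that the threshold cannot be relaxed to admit them.

The identifiability results apply to any observation scheme that determines the distribution of the data up to some time $\tau$. This includes bivariate current status data, when the pair of monitoring times is independent of the failures and has a positive density on $[0,\tau]^2$.

Theorem \ref{rate} shows the cost of dropping structural assumptions. In the example used for its lower bound, $n$ pairs cannot distinguish a frailty correlation of one from a correlation of about $1-12\log\log n/\log n$. When a parametric analysis reports a standard error of order $n^{-1/2}$ for this correlation, that precision comes from the assumed family.

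Two questions remain open. We have not decided whether every compound frailty gives a non-identifiable model, although this holds for random sums and in the complete case. In the general model, a polynomial relation among the cumulative hazards can prevent identification of $G$, and we do not know exactly when the hazards themselves remain identifiable if the curves are not free.

\section{References}
\begingroup
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Abbring, J. H., and van den Berg, G. J. (2003). The identifiability of the mixed proportional hazards competing risks model. Journal of the Royal Statistical Society, Series B, 65, 701--710.

Begun, A., and Yashin, A. (2019). Study of the bivariate survival data using frailty models based on L\'evy processes. AStA Advances in Statistical Analysis, 103, 37--67.

Boas, R. P. (1954). Entire Functions. Academic Press.

Bochner, S. (1955). Harmonic Analysis and the Theory of Probability. University of California Press.

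Elbers, C., and Ridder, G. (1982). True and spurious duration dependence: the identifiability of the proportional hazard model. Review of Economic Studies, 49, 403--409.

Eremenko, A., and Rubel, L. A. (1996). The arithmetic of entire functions under composition. Advances in Mathematics, 124, 334--354.

Ghosh, B., Dewanji, A., and Das, S. (2024). Model identifiability for bivariate failure time data with competing risk: non-parametric cause-specific hazards and Gamma frailty. arXiv preprint, May 2024.

Heckman, J., and Singer, B. (1984). The identifiability of the proportional hazard model. Review of Economic Studies, 51, 231--241.

Heins, M. (1948). Entire functions with bounded minimum modulus; subharmonic function analogues. Annals of Mathematics, 49, 200--213.

Honor\'e, B. E. (1993). Identification results for duration models with multiple spells. Review of Economic Studies, 60, 241--246.

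Iachine, I. A. (2004). Identifiability of bivariate frailty models. Preprint.

Liu, X. (2026). What do survival data identify about individuals? Latent mechanisms and sharp identified sets. arXiv:2603.24276.

Oakes, D. (1989). Bivariate survival models induced by frailties. Journal of the American Statistical Association, 84, 487--493.

Parner, E. (1998). Asymptotic theory for the correlated gamma-frailty model. Annals of Statistics, 26, 183--214.

P\'olya, G. (1926). On an integral function of an integral function. Journal of the London Mathematical Society, 1, 12--15.

Szeg\H{o}, G. (1975). Orthogonal Polynomials, 4th edition. American Mathematical Society.

van der Vaart, A. W., and Wellner, J. A. (1996). Weak Convergence and Empirical Processes. Springer.

Wu, Y., and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. Annals of Statistics, 48, 1981--2007.

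Yashin, A. I., Vaupel, J. W., and Iachine, I. A. (1995). Correlated individual frailty: an advantageous approach to survival analysis of bivariate data. Mathematical Population Studies, 5, 145--159.

\endgroup
\end{document}
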